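\documentclass[11pt, a4paper]{amsart}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}

\title[The pp-construction hardness criterion is algebraic]{The pp-construction hardness criterion for $\omega$-categorical Constraint Satisfaction Problems is algebraic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\Aut}{Aut}

\newcommand{\tuple}[1]{\mathbf{#1}}
\newcommand{\clone}[1]{\mathcal{#1}}
\newcommand{\relstr}[1]{\mathbb{#1}}
\newcommand{\trivclone}{\clone{P}}
\newcommand{\Ext}{\clone{O}}
\newcommand{\KK}{\relstr{K}_3}
\newcommand{\cont}{2^{\aleph_0}}
\newcommand{\To}{\rightarrow}

\begin{document}

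\begin{abstract}
We prove that an $\omega$-categorical structure primitively positively constructs all finite structures if and only if its polymorphism clone acts, continuously or not, by polymorphisms on a countable $3$-colorable graph containing a triangle. The standard NP-hardness criterion for infinite domain CSPs thus depends only on the abstract polymorphism clone, although it is known not to be determined by the finite systems of height~1 identities which the clone satisfies. The structure need not be a core, and nothing is assumed about its language or its orbit growth.

In this criterion, countability can be relaxed to cardinality less than the continuum, and no further. Moreover, no countable system of identities, of any height, characterizes its failure among $\omega$-categorical structures.

We also show that an $\omega$-categorical core which pp-constructs all finite structures either pp-interprets them with parameters, or pp-interprets with parameters a structure bi-embeddable with the countable atomless Boolean algebra.
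\end{abstract}

\maketitle

\section{Introduction and Main Results}

For a relational structure $\relstr{A}$ in a finite language, the Constraint Satisfaction Problem $\CSP(\relstr{A})$ asks whether a given finite structure has a homomorphism to $\relstr{A}$. The standard way of proving such a problem NP-hard is to simulate the triangle $\KK=(\{1,2,3\};\neq)$ in $\relstr{A}$ by primitive positive (pp-) formulas. When $\relstr{A}$ is finite, the identities satisfied by its polymorphisms decide whether this can be done. The subject of this article is whether the same is true when $\relstr{A}$ is $\omega$-categorical.

Most definitions are collected in Section~\ref{sect:notation}; for background see~\cite{Bod21} and~\cite{Hodges}. Finite sets count as countable, and finite structures as $\omega$-categorical. An $\omega$-categorical structure is always countable, but other structures may have any cardinality.

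\subsection{Two hardness conditions}
Every $\omega$-categorical structure $\relstr{A}$ is homomorphically equivalent to an $\omega$-categorical (model-complete) core, unique up to isomorphism~\cite{Bod07}. Two ways of simulating $\KK$, or equivalently all finite structures, have been studied:
\begin{itemize}
\item[(I)] the core of $\relstr{A}$ pp-\emph{interprets} $\KK$ with parameters;
\item[(C)] $\relstr{A}$ pp-\emph{constructs} $\KK$.
\end{itemize}
Condition (I) implies (C), and for finite languages (C) implies that $\CSP(\relstr{A})$ is NP-hard~\cite{BOP18}. For finite structures the two conditions are equivalent, and their failure places the CSP in P~\cite{Bul17,Zhu20}. They remain equivalent for reducts of finitely bounded homogeneous structures, and more generally when the core has less than doubly exponential orbit growth~\cite{BKOPP19}. For those reducts, the conjecture of Bodirsky and Pinsker (see~\cite{BPP21}) predicts that their failure again implies tractability.

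In general the two conditions differ: the countable atomless Boolean algebra, together with the inequality relation, is a core which satisfies (C) but not (I)~\cite{BKOPP19}. For the class of all $\omega$-categorical structures, (C) is therefore the better hardness criterion.

\subsection{The role of topology}
Let $\Pol(\relstr{A})$ denote the polymorphism clone of $\relstr{A}$, and $\trivclone$ the clone of projections on a two-element set. Condition (C) has the following description, which refers to the uniformity of pointwise convergence on $\Pol(\relstr{A})$.

\begin{theorem}[\cite{BOP18}]\label{thm:wonderland}
If a structure $\relstr{A}$ pp-constructs $\KK$, then $\Pol(\relstr{A})$ has a uniformly continuous minion homomorphism to $\trivclone$. The converse holds when $\relstr{A}$ is $\omega$-categorical.
\end{theorem}

Condition (I) was first described in topological terms as well: it holds if and only if some stabilizer of the polymorphism clone of the core has a continuous clone homomorphism to $\trivclone$~\cite{BP15}. Barto and Pinsker showed that here the topology can be removed.

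\begin{theorem}[\cite{BP16,BP20}]\label{thm:siggers}
An $\omega$-categorical core pp-interprets $\KK$ with parameters if and only if it has no \emph{pseudo-Siggers polymorphism}, that is, no polymorphism $s$ satisfying
\[
e_1 s(x,y,x,z,y,z)\approx e_2 s(y,x,z,x,z,y)
\]
for some endomorphisms $e_1,e_2$.
\end{theorem}

At the end of~\cite{BP16} they raised the possibility of a criterion free of both cores and topology, to be obtained by dropping uniform continuity from Theorem~\ref{thm:wonderland}. For $\omega$-categorical structures, this particular route is closed.

\begin{theorem}[{\cite[Theorem~1.4]{BMOOPW21}}]\label{thm:relevant}
There exists an $\omega$-categorical structure $\relstr{S}$ such that $\Pol(\relstr{S})$ has a minion homomorphism to $\trivclone$, but no uniformly continuous one.
\end{theorem}

So finite systems of height~1 identities cannot tell $\relstr{S}$ from $\KK$. There remains the question whether (C) is determined by \emph{all} identities, that is, by $\Pol(\relstr{A})$ as an abstract clone. This does not follow from automatic continuity, since clone homomorphisms from $\Pol(\relstr{A})$ can be discontinuous~\cite{BPP21}, and two $\omega$-categorical structures can have polymorphism clones which are isomorphic but not topologically isomorphic~\cite{BEKP18}. Earlier positive results need additional hypotheses. For cores of less than doubly exponential orbit growth, the answer is positive by Theorem~\ref{thm:siggers} and~\cite{BKOPP19}. For reducts of homogeneous Ramsey structures in a finite language, Karl and Pinsker~\cite{KP26} recently proved that every clone homomorphism to $\trivclone$ is uniformly continuous.

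\subsection{The results}
We answer the question positively for all $\omega$-categorical structures. Say that a clone \emph{acts on} a structure $\relstr{B}$ if it has a clone homomorphism to $\Pol(\relstr{B})$. No continuity is required.

\begin{theorem}\label{thm:main}
The following are equivalent for an $\omega$-categorical structure $\relstr{A}$.
\begin{itemize}
\item[(i)] $\relstr{A}$ pp-constructs $\KK$.
\item[(ii)] $\Pol(\relstr{A})$ acts on a countable $3$-colorable graph containing a triangle.
\item[(iii)] $\Pol(\relstr{A})$ acts on a structure of cardinality less than $\cont$ which pp-constructs $\KK$.
\end{itemize}
\end{theorem}

In the language of universal algebra, (ii) says that some countable algebra in the variety generated by $(A;\Pol(\relstr{A}))$ has an invariant graph homomorphically equivalent to $\KK$. This condition mentions neither topology nor cores nor parameters.

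\begin{corollary}\label{cor:abstract}
Let $\relstr{A},\relstr{B}$ be $\omega$-categorical, and suppose that there exists a clone homomorphism $\Pol(\relstr{A})\To\Pol(\relstr{B})$. If $\relstr{B}$ pp-constructs $\KK$, then so does $\relstr{A}$. In particular, for $\omega$-categorical structures condition {\rm (C)} depends only on the abstract polymorphism clone.
\end{corollary}

For cores, the conditions in the three quoted theorems turn out to be measured by a single cardinal. Let $\lambda(\relstr{A})$ be the least cardinality of a structure which pp-constructs $\KK$ and on which some stabilizer of $\Pol(\relstr{A})$ acts. Set $\lambda(\relstr{A})=\infty$ if there is no such structure.

\begin{theorem}\label{thm:spectrum}
Let $\relstr{A}$ be an $\omega$-categorical core. Then $\lambda(\relstr{A})\in\{2,\aleph_0,\cont,\infty\}$, and
\begin{itemize}
\item $\lambda(\relstr{A})=2$ if and only if $\relstr{A}$ pp-interprets $\KK$ with parameters;
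\item $\lambda(\relstr{A})\leq\aleph_0$ if and only if $\relstr{A}$ pp-constructs $\KK$;
\item $\lambda(\relstr{A})\leq\cont$ if and only if $\Pol(\relstr{A})$ has a minion homomorphism to $\trivclone$.
\end{itemize}
All four values occur.
\end{theorem}

Hence the cardinality bound in Theorem~\ref{thm:main} is optimal. In contrast with Theorem~\ref{thm:siggers}, where one identity suffices, our proof uses continuum many identities. Uncountably many are indeed necessary.

\begin{theorem}\label{thm:countable}
There exist $\omega$-categorical structures $\relstr{S}$ and $\relstr{H}$ such that $\relstr{H}$ pp-constructs $\KK$, $\relstr{S}$ does not, and every countable system of identities, of any height, which is satisfied in $\Pol(\relstr{S})$ is also satisfied in $\Pol(\relstr{H})$.
\end{theorem}

Finally, we show that the example of~\cite{BKOPP19} is, up to bi-embeddability, present in every core which separates (I) from (C).

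\begin{theorem}\label{thm:boolean}
An $\omega$-categorical core pp-constructs $\KK$ if and only if it pp-interprets with parameters either $\KK$ or a structure bi-embeddable with the countable atomless Boolean algebra. Consequently, {\rm (I)} and {\rm (C)} are equivalent for every $\omega$-categorical core which lacks the strict order property or lacks the independence property.
\end{theorem}

\subsection{Outline and proof strategy}
By Theorem~\ref{thm:siggers}, we may assume that the core has a pseudo-Siggers polymorphism. In Section~\ref{sect:doubling} we derive from it a binary operation $f$ such that minion homomorphisms to $\trivclone$ can recover both $g$ and $h$ from $f(g,h)$. We call this the \emph{doubling lemma}. It is a topology-free version of the phenomenon which yields doubly exponential orbit growth in~\cite{BKOPP19}.

The main step is the \emph{perfect set lemma} of Section~\ref{sect:perfect}. If the core does not pp-construct $\KK$, then a minion homomorphism must separate operations which agree on arbitrarily large finite sets. We store an infinite sequence of choices between such operations in an infinitely nested term built from $f$. The resulting continuum many operations all take values in one countable model, and the doubling lemma shows that an action as in (iii) has to distinguish them, which is impossible. Playing a perfect set against a cardinality bound is familiar from proofs of the small index property such as~\cite{DNT86}; we do not need that property to hold.

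Section~\ref{sect:main} derives the four theorems, and Section~\ref{sect:disc} discusses what remains open.

\section{Definitions and Notation}\label{sect:notation}

The domain of a structure $\relstr{A}$ is $A$, and graphs are undirected. Two structures are \emph{homomorphically equivalent} if each has a homomorphism to the other, and \emph{bi-embeddable} if each embeds into the other. We regard a Boolean algebra as the relational structure formed by the graphs of $\wedge,\vee,\neg,0,1$. An $\omega$-categorical structure has only countably many definable relations, so we assume that its language is countable.

\subsection{pp-interpretations and pp-constructions}
A \emph{pp-formula} is an existentially quantified conjunction of atomic formulas. A \emph{pp-interpretation} of $\relstr{B}$ in $\relstr{A}$ is a surjection from a pp-definable subset of some $A^n$ onto $B$ under which equality and all relations of $\relstr{B}$ have pp-definable preimages. For finite $F\subseteq A$, we write $(\relstr{A},F)$ for the expansion of $\relstr{A}$ by the relations $\{c\}$, $c\in F$. An interpretation \emph{with parameters} is an interpretation in some $(\relstr{A},F)$.

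The structure $\relstr{A}$ \emph{pp-constructs} $\relstr{B}$ if $\relstr{B}$ is homomorphically equivalent to a structure on some $A^n$ whose relations are pp-definable in $\relstr{A}$. We use the following facts from~\cite{BOP18}: pp-constructibility is transitive, it is implied by pp-interpretability, and an $\omega$-categorical core $\relstr{A}$ pp-constructs every $(\relstr{A},F)$.

\subsection{Cores}
An $\omega$-categorical structure is a \emph{core} if each of its endomorphisms is elementary. If $\relstr{A}$ is a core, then so is $(\relstr{A},F)$.

\subsection{Clones}
The clone $\Pol(\relstr{A})$ consists of the homomorphisms $\relstr{A}^k\To\relstr{A}$, $k\geq 1$, and its \emph{stabilizers} are the clones $\Pol(\relstr{A},F)$. A relation on an $\omega$-categorical structure is pp-definable if and only if it is preserved by all polymorphisms~\cite{BN06}. A \emph{clone homomorphism} is a map between clones which respects arities, projections, and composition. A system of identities is \emph{satisfied} in a clone if its function symbols can be interpreted in the clone so that all of its identities hold.

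\subsection{Minors and minion homomorphisms}
Let $g$ be a $k$-ary function and $\pi\colon\{1,\dots,k\}\To\{1,\dots,l\}$. The function
\[
g^\pi(x_1,\dots,x_l)=g(x_{\pi(1)},\dots,x_{\pi(k)})
\]
is a \emph{minor} of $g$, and $\hat g(x)=g(x,\dots,x)$ is the \emph{diagonal} of $g$. All minors of $g$ have the same diagonal.

We identify a projection with the index of its essential variable. A \emph{minion homomorphism} to $\trivclone$ (an h1 clone homomorphism in the terminology of~\cite{BP16}) is then a map $\chi$, defined on a set of functions closed under minors, such that $\chi(g)\in\{1,\dots,k\}$ for $k$-ary $g$ and $\chi(g^\pi)=\pi(\chi(g))$. If $\chi$ separates two functions of the same arity, then it separates a corresponding pair of their binary minors. Accordingly, a minion homomorphism $\chi\colon\Pol(\relstr{A})\To\trivclone$ is \emph{uniformly continuous} if and only if there is one finite $F\subseteq A$ such that, for all $k$ and all $k$-ary $g$, the value $\chi(g)$ depends only on the restriction of $g$ to $F^k$.

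Throughout, $\sigma,\tau\colon\{1,\dots,6\}\To\{1,2,3\}$ are the maps with lists of values
\[
\sigma=(1,2,1,3,2,3),\qquad \tau=(2,1,3,1,3,2),
\]
so that the pseudo-Siggers identity reads $e_1s^\sigma=e_2s^\tau$.

\subsection{Models and external operations}\label{sect:monster}
Given an $\omega$-categorical core $\relstr{C}$, fix an elementary extension $\relstr{U}$ which is $\kappa$-saturated and strongly $\kappa$-homogeneous for some $\kappa>\cont$. By a \emph{model} we mean a countable elementary substructure of $\relstr{U}$. Every countable subset of $U$ is contained in a model, and every model is isomorphic to $\relstr{C}$. Since $\relstr{C}$ is a core, every homomorphism from a model to $\relstr{U}$ is therefore elementary, and so \emph{extends to an automorphism of $\relstr{U}$}. We will use this fact frequently.

An \emph{external operation} is a homomorphism $\relstr{C}^k\To\relstr{U}$ for some $k\geq 1$. The set $\Ext$ of external operations is closed under minors. It contains $\Pol(\relstr{C})$, and in particular the inclusion $\iota\colon\relstr{C}\To\relstr{U}$.

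\section{The Doubling Lemma}\label{sect:doubling}

In this section and the next, $\relstr{C}$ is an $\omega$-categorical core, and $\relstr{U}$ and $\Ext$ are as in Section~\ref{sect:monster}. The following definition captures what we need to know about an action of a polymorphism clone; the connection is made in Lemma~\ref{lem:transfer}.

\begin{definition}
A \emph{congruence} is an equivalence relation $\sim$ on $\Ext$ which relates only operations of equal arity and satisfies the following.
\begin{itemize}
\item[(C1)] If $g\sim h$, then $g^\pi\sim h^\pi$ for all $\pi$.
\item[(C2)] If $g_1\sim h_1,\dots,g_m\sim h_m$ are $k$-ary with values in a model $\relstr{N}$, and $p\colon\relstr{N}^m\To\relstr{U}$ is a homomorphism, then $p(g_1,\dots,g_m)\sim p(h_1,\dots,h_m)$.
\end{itemize}
It is \emph{small} if for every $k$ and every model $\relstr{N}$, the $k$-ary external operations with values in $N$ fall into fewer than $\cont$ classes.

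We denote by $\Omega$ the set of minion homomorphisms $\Ext\To\trivclone$ which are constant on the classes of $\sim$. For $g,h\in\Ext$ of equal arity, we write $g\simeq h$ if $\hat g\sim\hat h$ and $\chi(g)=\chi(h)$ for all $\chi\in\Omega$.
\end{definition}

By (C1), $g\sim h$ implies $g\simeq h$. By (C2), $\sim$ is invariant under composition from the left with any $\gamma\in\Aut(\relstr{U})$. So for $\chi\in\Omega$, the map $\chi^\gamma\colon g\mapsto\chi(\gamma g)$ belongs to $\Omega$, and $\simeq$ is invariant under $\Aut(\relstr{U})$ as well.

For the rest of this section we fix a congruence $\sim$. We first observe that once the diagonals are fixed, a member of $\Omega$ sees only one argument of a composition.

\begin{lemma}\label{lem:one}
Let $\chi\in\Omega$, let $\relstr{N}$ be a model, and let $p\colon\relstr{N}^m\To\relstr{U}$ be a homomorphism. Let $u_1,\dots,u_m\in\Ext$ be unary with values in $N$, and set $i=\chi\big(p(u_1(x_1),\dots,u_m(x_m))\big)$.

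Then, as $g_1,\dots,g_m$ range over $k$-ary external operations with values in $N$ such that $\hat g_l\sim u_l$ for all $l$, the value $\chi(p(g_1,\dots,g_m))$ depends only on $g_i$. In particular, if $u_1=\dots=u_m$, then this value equals $\chi(\hat p g_i)$.
\end{lemma}

\begin{proof}
Let $\tuple{x}_1,\dots,\tuple{x}_m$ be disjoint blocks of $k$ variables each, and set
\[
T=p(g_1(\tuple{x}_1),\dots,g_m(\tuple{x}_m)).
\]
Identifying the variables within each block gives an operation which, by (C1) and (C2), is $\sim$-equivalent to $p(u_1(x_1),\dots,u_m(x_m))$. Hence $\chi(T)$ is a variable of the block $\tuple{x}_i$, say its $j$-th variable. Identifying the blocks with one another shows that $\chi(p(g_1,\dots,g_m))=j$.

Now identify the variables within each block except for $\tuple{x}_i$. The result is $\sim$-equivalent to
\[
p\big(u_1(x_1),\dots,u_{i-1}(x_{i-1}),g_i(\tuple{x}_i),u_{i+1}(x_{i+1}),\dots,u_m(x_m)\big),
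\]
so $\chi$ sends the latter operation to the $j$-th variable of $\tuple{x}_i$. Thus $j$ is determined by $g_i$. For the last assertion, replace every $g_l$ by $g_i$.
\end{proof}

\begin{lemma}[The doubling lemma]\label{lem:doubling}
Let $s$ be a pseudo-Siggers polymorphism of a model $\relstr{N}$, and set $f(x,y)=s(x,y,x,y,x,y)$. Let $u\in\Ext$ be unary with values in $N$. Then for every $\chi\in\Omega$ there exist $\chi_1,\chi_2\in\Omega$ such that
\[
\chi_1(f(g,h))=\chi(g)\qquad\text{and}\qquad\chi_2(f(g,h))=\chi(h)
\]
for all $g,h\in\Ext$ of equal arity with values in $N$ and with $\hat g\sim\hat h\sim u$.
\end{lemma}

\begin{proof}
Extending the endomorphisms in the pseudo-Siggers identity to automorphisms of $\relstr{U}$, we obtain $\alpha\in\Aut(\relstr{U})$ such that $\alpha s^\tau=s^\sigma$. In particular, $\alpha\hat s=\hat s$. Set
\[
\Omega'=\{\psi\in\Omega \;:\; \psi(\hat s g)=\chi(g)\text{ for all $g\in\Ext$ with values in $N$}\}.
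\]
If $\delta\in\Aut(\relstr{U})$ extends $\hat s$, then $\chi^{\delta^{-1}}\in\Omega'$, so $\Omega'$ is non-empty. Moreover, $\psi\in\Omega'$ implies $\psi^\alpha\in\Omega'$.

Let $q=s(u(x_1),\dots,u(x_6))$ and $I=\{\psi(q):\psi\in\Omega'\}$. For $\psi\in\Omega'$ we have
\[
\sigma(\psi(q))=\psi(q^\sigma)=\psi(\alpha q^\tau)=\tau(\psi^\alpha(q)),
\]
and hence $\sigma(I)\subseteq\tau(I)$. Now $\sigma(i)<\tau(i)$ for odd $i$, and $\sigma(i)>\tau(i)$ for even $i$. If all elements of $I$ were odd, we would get $\min\sigma(I)<\min\tau(I)$; if all were even, we would get $\max\sigma(I)>\max\tau(I)$. Both contradict the inclusion.

So there are $\chi_1,\chi_2\in\Omega'$ with $\chi_1(q)$ odd and $\chi_2(q)$ even. Lemma~\ref{lem:one}, applied to $s$, yields $\chi_1(f(g,h))=\chi_1(\hat sg)=\chi(g)$ and $\chi_2(f(g,h))=\chi_2(\hat sh)=\chi(h)$.
\end{proof}

\begin{corollary}\label{cor:cancel}
Let $\relstr{N}$ and $f$ be as in Lemma~\ref{lem:doubling}. Let $g,h,g',h'\in\Ext$ be of equal arity with values in $N$, and suppose that $\hat g\sim\hat h$ and $\hat g'\sim\hat h'$. If $f(g,h)\simeq f(g',h')$, then $g\simeq g'$ and $h\simeq h'$.
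\end{corollary}

\begin{proof}
We have $\hat s\hat g\sim f(\hat g,\hat h)\sim f(\hat g',\hat h')\sim\hat s\hat g'$. Since $\hat s$ extends to an automorphism of $\relstr{U}$, it follows that $\hat g\sim\hat g'$, so all four diagonals are $\sim$-equivalent. Given $\chi\in\Omega$, apply Lemma~\ref{lem:doubling} with $u=\hat g$. Then $\chi(g)=\chi_1(f(g,h))=\chi_1(f(g',h'))=\chi(g')$, and likewise $\chi(h)=\chi(h')$.
\end{proof}

\section{The Perfect Set Lemma}\label{sect:perfect}

\begin{lemma}[The perfect set lemma]\label{lem:perfect}
Let $\relstr{C}$ be an $\omega$-categorical core with a pseudo-Siggers polymorphism. If there exists a small congruence for which $\Omega$ is non-empty, then $\relstr{C}$ pp-constructs $\KK$.
\end{lemma}

Corollary~\ref{cor:cancel} applies only to operations with equivalent diagonals, and two operations which agree on a large finite set need not have this property. The following auxiliary lemma allows us to correct a diagonal without changing finitely many prescribed values. Its proof uses the fact that in the automorphism group of a countable structure, every closed subgroup of index less than $\cont$ is open (\cite{Evans87}; see also~\cite[Section~4.1]{Hodges}).

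\begin{lemma}\label{lem:dense}
Let $\sim$ be a small congruence. Then there exists a finite $F^*\subseteq C$ with the following property: for every unary $u\in\Ext$ which fixes $F^*$ pointwise and every finite $V\subseteq U$, some $\gamma\in\Aut(\relstr{U})$ fixes $V$ pointwise and satisfies $\gamma u\sim\iota$.
\end{lemma}

\begin{proof}
Suppose otherwise. Let $F_0\subseteq F_1\subseteq\cdots$ be finite sets with union $C$, and let $u_n,V_n$ witness that $F_n$ does not have the property. Extend $u_n$ to $\delta_n\in\Aut(\relstr{U})$.

Choose a model $\relstr{N}$ which contains $C$ and all $V_n$, is mapped onto itself by every $\delta_n$, and has the following closure property.
\begin{itemize}
\item[$(*)$] Let $\tuple{w}$ be a finite tuple in $N$ and $\varphi$ a formula. If $\varphi(\tuple{w},\gamma\tuple{w})$ holds for some $\gamma\in\Aut(\relstr{U})$ fixing $C$ pointwise, then it holds for some such $\gamma$ with $\gamma(N)=N$.
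\end{itemize}
Such a model is obtained as the union of a countable chain. At each stage we pick witnesses $\gamma$ for the countably many pairs $(\tuple{w},\varphi)$ at hand. We then take a model containing the images of the current one under the countable group generated by the $\delta_n$ and all witnesses picked so far.

By (C2), $H=\{\gamma\in\Aut(\relstr{N}):\gamma\iota\sim\iota\}$ is a subgroup of $\Aut(\relstr{N})$, and $\gamma H=\gamma'H$ if and only if $\gamma\iota\sim\gamma'\iota$. As $\sim$ is small, $H$ has index less than $\cont$. Its closure $K$ is therefore open, and so contains the stabilizer of a finite tuple $\tuple{w}$ in $N$. The relation
\[
E=\{(\gamma\tuple{w},\gamma'\tuple{w})\;:\;\gamma,\gamma'\in\Aut(\relstr{N}),\ \gamma K=\gamma'K\}
\]
is invariant under $\Aut(\relstr{N})$, hence defined by a formula, which we also denote by $E$. For $\gamma\in\Aut(\relstr{N})$ we have $E(\tuple{w},\gamma\tuple{w})$ if and only if $\gamma\in K$.

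We claim that $K$ contains the pointwise stabilizer of some $F_n$. If not, then for every $n$ there is a tuple which has the type of $\tuple{w}$ over $F_n$ and is not $E$-related to $\tuple{w}$. By saturation and homogeneity, some $\gamma\in\Aut(\relstr{U})$ fixes $C$ pointwise and satisfies $\neg E(\tuple{w},\gamma\tuple{w})$. By $(*)$ we may assume $\gamma(N)=N$. But then $\gamma|_N\in H\subseteq K$, since $\gamma\iota=\iota$. This contradiction proves the claim.

For $n$ as in the claim we have $\delta_n|_N\in K$. So some $\beta\in H$ agrees with $\delta_n$ on the finite set $\delta_n^{-1}(V_n)$. Let $\gamma\in\Aut(\relstr{U})$ extend $\beta\delta_n^{-1}|_N$. Then $\gamma$ fixes $V_n$ pointwise and $\gamma u_n=\beta\iota\sim\iota$, contrary to the choice of $u_n$ and $V_n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perfect}]
Let $\sim$ be a small congruence, fix $\chi\in\Omega$, and assume that $\relstr{C}$ does not pp-construct $\KK$. We will produce $\cont$ pairwise inequivalent binary operations with values in one model, contradicting smallness.\bigskip

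\noindent\textit{Step 1}: We claim that for all finite $F\subseteq C$ and $W\subseteq U$ there exist binary $g_0,g_1\in\Ext$ and $\delta\in\Aut(\relstr{U})$ such that
\begin{itemize}
\item[(a)] $g_0$ and $g_1$ agree on $F^2$, and $\delta$ fixes $W$ pointwise;
\item[(b)] $\hat g_0=\iota$ and $\hat g_1=\delta\iota\sim\iota$;
\item[(c)] $g_0\not\simeq g_1$.
\end{itemize}
Enlarging $W$, we may assume that it contains $F$ and the set $F^*$ of Lemma~\ref{lem:dense}. Let $\relstr{M}$ be a model containing $C\cup W$. Let $\clone{M}$ be the set of all homomorphisms $p\colon\relstr{M}^k\To\relstr{U}$, $k\geq 1$, such that $\hat p$ fixes $W$ pointwise and $\hat p\iota\sim\iota$. This set is closed under minors. For $k$-ary $p\in\clone{M}$, write $p|_C\in\Ext$ for the restriction of $p$ to $C^k$.

Every $k$-ary $q\in\Pol(\relstr{M},W)$ agrees on $W^k$ with a member of $\clone{M}$. Indeed, apply Lemma~\ref{lem:dense} to $u=\hat q\iota$ and $V=q(W^k)\supseteq W$, and take $\gamma q$.

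Suppose that for $k$-ary $p\in\clone{M}$, the value $\chi(p|_C)$ always depended only on the restriction of $p$ to $W^k$. Sending $q$ to $\chi(p|_C)$, where $p\in\clone{M}$ agrees with $q$ on $W^k$, would then define a uniformly continuous minion homomorphism $\Pol(\relstr{M},W)\To\trivclone$. By Theorem~\ref{thm:wonderland}, $(\relstr{M},W)$ would pp-construct $\KK$. So would the core $\relstr{M}\cong\relstr{C}$, contrary to our assumption.

Hence there are $p_0,p_1\in\clone{M}$, of some arity $k$, which agree on $W^k$ and satisfy $\chi(p_0|_C)\neq\chi(p_1|_C)$. Passing to minors, we may assume $k=2$. Extend $\hat p_0,\hat p_1$ to $\theta_0,\theta_1\in\Aut(\relstr{U})$, and set
\[
g_0=\theta_0^{-1}p_0|_C,\qquad g_1=\theta_0^{-1}p_1|_C,\qquad\delta=\theta_0^{-1}\theta_1.
\]
Then (a) is clear, (b) follows from $\theta_1\iota\sim\iota\sim\theta_0\iota$, and (c) is witnessed by $\chi^{\theta_0}$.\bigskip

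\noindent\textit{Step 2}: Let $F_0\subseteq F_1\subseteq\cdots$ be finite sets with union $C$. By recursion on $n\geq 0$, choose $g_{n,0},g_{n,1},\delta_n$ as in Step~1 for $F=F_n$ and for the finite set $W=W_n$ of all elements
\[
\delta_{n-1}^{\,e_{n-1}}\cdots\delta_{l+1}^{\,e_{l+1}}\,g_{l,e_l}(a,b),\qquad\text{where }0\leq l<n,\quad e_l,\dots,e_{n-1}\in\{0,1\},\quad a,b\in F_n.
\]
Let $\relstr{N}$ be a model which contains the images of all $g_{n,e}$, and in particular $C$, and which is closed under all $\delta_n$. Since $\relstr{N}\cong\relstr{C}$, it has a pseudo-Siggers polymorphism $s$. Let $f$ be as in Lemma~\ref{lem:doubling}, and set
\[
t(x,y,z)=f(f(x,y),f(z,z)).
\]

For a sequence $\eta\in\{0,1\}^\omega$ and $L\geq 0$, we define homomorphisms $\alpha_n=\alpha_n^{\eta,L}\colon\relstr{N}\To\relstr{N}$ and $h_n=h_n^{\eta,L}\colon\relstr{C}^2\To\relstr{N}$ by downward recursion on $n\leq L$. Let $\alpha_L$ be the identity, let $h_L(x,y)=x$, and for $n<L$ set
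\begin{align}
\alpha_n&=t\big(\alpha_{n+1},\ \alpha_{n+1}\delta_n^{\,\eta_n},\ \alpha_{n+1}\big),\label{eq:alpha}\\
h_n&=t\big(\alpha_{n+1}g_{n,0},\ \alpha_{n+1}g_{n,\eta_n},\ h_{n+1}\big).\label{eq:h}
\end{align}
Thus the first two arguments in~\eqref{eq:h} are equal when $\eta_n=0$, and inequivalent when $\eta_n=1$. The maps $\alpha_n$ serve to align the diagonals: by (b) and downward induction,
\begin{equation}\label{eq:diag}
\hat h_n=\alpha_n\iota\qquad\text{for all }n\leq L.
\end{equation}
\smallskip

\noindent\textit{Step 3}: We claim that for $a,b\in F_m$, the element $h_0^{\eta,L}(a,b)$ does not depend on the entries $\eta_n$ with $n\geq m$.

Unfold~\eqref{eq:alpha} and~\eqref{eq:h}. This expresses $h_0^{\eta,L}(a,b)$ as the value of a term in $t$ whose shape depends only on $L$. One argument of the term is $a$. Each of the others has the form
\[
\delta_{L-1}^{\,d_{L-1}\eta_{L-1}}\cdots\delta_{l+1}^{\,d_{l+1}\eta_{l+1}}\;g_{l,\,d_l\eta_l}(a,b),
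\]
where $l<L$ and $d_l,\dots,d_{L-1}\in\{0,1\}$ are determined by the position of the argument in the term. In this expression, any factor $\delta_n^{\,d_n\eta_n}$ with $n\geq m$ is applied to an element of $W_n$, and can be deleted by (a). If $l\geq m$, then $g_{l,0}(a,b)=g_{l,1}(a,b)$, again by (a). The claim follows.\bigskip

\noindent\textit{Step 4}: We pass to the limit in $L$. Let $\relstr{N}^*$ be the ultrapower of $\relstr{N}$ by a non-principal ultrafilter on $\omega$. It is an elementary extension of $\relstr{N}$ of cardinality at most $\cont$, so by saturation we may assume $\relstr{N}\preceq\relstr{N}^*\preceq\relstr{U}$. The operation $s$ and the two endomorphisms in its pseudo-Siggers identity extend coordinatewise to polymorphisms of $\relstr{N}^*$ satisfying the same identity. We keep the names $s,f,t$ for the extended operations.

For $\eta\in\{0,1\}^\omega$ and $n\geq 0$, define homomorphisms $\alpha_n^\eta\colon\relstr{N}\To\relstr{N}^*$ and $h_n^\eta\colon\relstr{C}^2\To\relstr{N}^*$ by letting $\alpha^\eta_n(c)$ and $h_n^\eta(a,b)$ be the classes of the sequences
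\[
\big(\alpha_n^{\eta,L}(c)\big)_{L\geq n}\qquad\text{and}\qquad\big(h_n^{\eta,L}(a,b)\big)_{L\geq n}.
\]
These maps satisfy~\eqref{eq:h} and~\eqref{eq:diag} for all $n\geq 0$. By Step~3, for $a,b\in F_m$ the element $h_0^\eta(a,b)$ takes at most $2^m$ values as $\eta$ varies. Hence the union of the images of all $h_0^\eta$ is countable, and therefore contained in one model.\bigskip

\noindent\textit{Step 5}: Since $\sim$ is small, there exist $\eta\neq\eta'$ with $h_0^\eta\sim h_0^{\eta'}$. Abbreviate $\alpha_n^\eta,h_n^\eta$ by $\alpha_n,h_n$, and $\alpha_n^{\eta'},h_n^{\eta'}$ by $\alpha'_n,h'_n$. Take a model inside $\relstr{N}^*$ which contains the images of these countably many maps, and which is closed under $s$ and the two endomorphisms in its identity. We apply Corollary~\ref{cor:cancel} in this model.

By (b) and~\eqref{eq:diag}, the three arguments of $t$ in~\eqref{eq:h} have the diagonals $\alpha_{n+1}\iota$, $\alpha_{n+1}\delta_n^{\,\eta_n}\iota$, and $\alpha_{n+1}\iota$. These are $\sim$-equivalent by (b) and (C2). By (C2) again, the two arguments of the outer occurrence of $f$ in $t$ then have $\sim$-equivalent diagonals too. The same holds for $\eta'$. Applying Corollary~\ref{cor:cancel} first to the outer and then to the inner occurrences of $f$, we see that $h_n\simeq h'_n$ implies
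\[
\alpha_{n+1}g_{n,0}\simeq\alpha'_{n+1}g_{n,0},\qquad \alpha_{n+1}g_{n,\eta_n}\simeq\alpha'_{n+1}g_{n,\eta'_n},\qquad h_{n+1}\simeq h'_{n+1}.
\]
As $h_0\simeq h'_0$, these three relations hold for all $n$ by induction.

Pick $n$ with $\eta_n\neq\eta'_n$; by symmetry, assume $\eta_n=0$ and $\eta'_n=1$. Then
\[
\alpha'_{n+1}g_{n,0}\simeq\alpha_{n+1}g_{n,0}\simeq\alpha'_{n+1}g_{n,1}.
\]
Since $\alpha'_{n+1}$ extends to an automorphism of $\relstr{U}$, we obtain $g_{n,0}\simeq g_{n,1}$, contradicting (c).
\end{proof}

\section{Proofs of the main results}\label{sect:main}

\subsection{From actions to congruences}
We now turn an action of $\Pol(\relstr{A})$ into a congruence on the external operations of the core of $\relstr{A}$. Some care is needed because the core need not be a retract of $\relstr{A}$.

\begin{lemma}\label{lem:transfer}
Let $\relstr{A}$ be $\omega$-categorical with core $\relstr{C}$, and suppose that $\Pol(\relstr{A})$ acts on a structure $\relstr{B}$ which pp-constructs $\KK$. Then there is a congruence on the external operations of $\relstr{C}$ for which $\Omega$ is non-empty, and such that for every $k$ and every model $\relstr{N}$, the number of classes of $k$-ary operations with values in $N$ is at most a finite power of $|B|$.
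\end{lemma}

\begin{proof}
Fix a homomorphism $r\colon\relstr{A}\To\relstr{C}$ and a clone homomorphism $\zeta\colon\Pol(\relstr{A})\To\Pol(\relstr{B})$. By Theorem~\ref{thm:wonderland}, there are a minion homomorphism $\xi\colon\Pol(\relstr{B})\To\trivclone$ and a finite $F\subseteq B$ such that $\xi$ depends only on restrictions to $F$. For $k$-ary $q,q'\in\Pol(\relstr{A})$, write $q\equiv q'$ if $\zeta(q)$ and $\zeta(q')$ agree on $F^k$. This relation is preserved by taking minors and by composing from the left with members of $\Pol(\relstr{A})$.

Every model $\relstr{N}$ has a homomorphism $j$ to $\relstr{A}$. For $g\in\Ext$ with values in $N$, let $jgr$ denote the polymorphism $jg(r(x_1),\dots,r(x_k))$ of $\relstr{A}$. Say that $j$ \emph{identifies} $g$ and $h$ if both take values in $N$ and $jgr\equiv jhr$. Define $g\sim h$ to hold if some homomorphism from some model to $\relstr{A}$ identifies $g$ and $h$.

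For every homomorphism $j\colon\relstr{N}\To\relstr{A}$ there is a homomorphism $\rho_j\colon\relstr{A}\To\relstr{U}$ such that $\rho_jj$ is the identity on $N$: extend $rj$ to $\theta\in\Aut(\relstr{U})$, and set $\rho_j=\theta^{-1}r$. Suppose that $j$ identifies $g$ and $h$. Let $\relstr{N}'$ be any model containing $\rho_j(A)$, and let $j'\colon\relstr{N}'\To\relstr{A}$ be any homomorphism. Then $j'\rho_j$ is an endomorphism of $\relstr{A}$, and so
\[
j'gr=(j'\rho_j)\,jgr\equiv(j'\rho_j)\,jhr=j'hr.
\]
Thus if $g\sim h$, then \emph{all} homomorphisms from \emph{all} sufficiently large models to $\relstr{A}$ identify $g$ and $h$. It follows that $\sim$ is an equivalence relation, and it clearly satisfies (C1).

Towards (C2), observe that for models $\relstr{N}\subseteq\relstr{N}'$, every homomorphism $p\colon\relstr{N}^m\To\relstr{U}$ extends to $(\relstr{N}')^m$. Indeed, for finite $X\subseteq N'$, the type of $X$ over $X\cap N$ is isolated. So there is an elementary map $e\colon X\To N$ fixing $X\cap N$ pointwise, and $p(e(x_1),\dots,e(x_m))$ is a homomorphism on $X^m$ which agrees with $p$ on $(X\cap N)^m$. Saturation now yields the extension.

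Let $g_l,h_l,\relstr{N},p$ be as in (C2). Choose a homomorphism $j$, defined on a model containing $N$, which identifies $g_l$ and $h_l$ for all $l$. Extend $p$ to the $m$-th power of a model containing $\rho_j(A)$. Let $j'$ be a homomorphism to $\relstr{A}$ from a model containing the image of this extension. Then $q=j'p(\rho_j(x_1),\dots,\rho_j(x_m))$ is a polymorphism of $\relstr{A}$, and
\[
j'p(g_1,\dots,g_m)r=q(jg_1r,\dots,jg_mr)\equiv q(jh_1r,\dots,jh_mr)=j'p(h_1,\dots,h_m)r.
\]
This proves (C2).

Now pick a homomorphism $j_N\colon\relstr{N}\To\relstr{A}$ for every model $\relstr{N}$. The class of a $k$-ary $g$ with values in $N$ is determined by the restriction of $\zeta(j_Ngr)$ to $F^k$, which gives the bound on the number of classes. Finally, take an ultrafilter on the set of models which contains, for each model, the set of all models containing it. Let $\chi(g)$ be the value of $\xi(\zeta(j_Ngr))$ for almost all $\relstr{N}$. Then $\chi$ is a minion homomorphism, and it is constant on the classes of $\sim$. So $\chi\in\Omega$.
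\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i). Then some pp-definable digraph on a finite power of $A$ is homomorphically equivalent to $\KK$. Its symmetric edges form a pp-definable $3$-colorable graph containing a triangle, on which $\Pol(\relstr{A})$ acts coordinatewise. This gives (ii). A graph as in (ii) is homomorphically equivalent to $\KK$, so (ii) implies (iii).

Assume (iii), and let $\relstr{C}$ be the core of $\relstr{A}$. It suffices to show that $\relstr{C}$ pp-constructs $\KK$. If $\relstr{C}$ has no pseudo-Siggers polymorphism, then this follows from Theorem~\ref{thm:siggers}. Otherwise it follows from Lemma~\ref{lem:perfect}, since the congruence provided by Lemma~\ref{lem:transfer} is small.
\end{proof}

Corollary~\ref{cor:abstract} is a special case of the implication from (iii) to (i).

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
If $\relstr{A}$ pp-interprets $\KK$ with parameters, then some stabilizer has a clone homomorphism to $\trivclone$~\cite{BP15}. It therefore acts on the two-element Boolean algebra, which pp-constructs $\KK$. No one-element structure does so, and hence $\lambda(\relstr{A})=2$.

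Conversely, suppose that $\lambda(\relstr{A})$ is finite, as witnessed by the polymorphism clone of $\relstr{C}=(\relstr{A},F)$. Under the congruence of Lemma~\ref{lem:transfer}, the binary polymorphisms of $\relstr{C}$ fall into finitely many classes. Assume that $\relstr{C}$ has a pseudo-Siggers polymorphism, and let $f$ be as in Lemma~\ref{lem:doubling}. Let $D_0$ consist of the two binary projections, which are not $\simeq$-equivalent since $\Omega$ is non-empty. Set $D_{n+1}=\{f(g,h):g,h\in D_n\}$. The members of $D_n$ have a common diagonal, so by Corollary~\ref{cor:cancel} they represent $2^{2^n}$ classes of $\simeq$. This is impossible for large $n$. Hence $\relstr{C}$ has no pseudo-Siggers polymorphism, and $\relstr{A}$ pp-interprets $\KK$ with parameters by Theorem~\ref{thm:siggers}.

If $\relstr{A}$ pp-constructs $\KK$, then the action of $\Pol(\relstr{A})$ on $\relstr{A}$ shows $\lambda(\relstr{A})\leq\aleph_0$. If $\lambda(\relstr{A})<\cont$, then some $(\relstr{A},F)$ pp-constructs $\KK$ by Theorem~\ref{thm:main}, and hence so does $\relstr{A}$.

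Next, let $\xi\colon\Pol(\relstr{A})\To\trivclone$ be a minion homomorphism. Consider the free graph (cf.~\cite{BBKO21}) whose vertices are the ternary polymorphisms of $\relstr{A}$ and whose edges are the pairs $(g^\sigma,g^\tau)$ for $6$-ary $g\in\Pol(\relstr{A})$. The projections form a triangle in this graph, $\xi$ is a $3$-coloring, and $\Pol(\relstr{A})$ acts by composition. So $\lambda(\relstr{A})\leq\cont$. Conversely, if $\lambda(\relstr{A})\neq\infty$, then some stabilizer has a minion homomorphism to $\trivclone$ by Theorem~\ref{thm:wonderland}. Since $\relstr{A}$ is a core, $\Pol(\relstr{A})$ has a minion homomorphism to each of its stabilizers~\cite{BOP18}, and thus one to $\trivclone$.

This proves the three equivalences and excludes all other values. The values $2$, $\aleph_0$, $\cont$, and $\infty$ are taken by $\KK$, by the atomless Boolean algebra with the inequality relation~\cite{BKOPP19}, by the core of the structure $\relstr{S}$ of Theorem~\ref{thm:relevant}, and by a one-element structure, respectively.
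\end{proof}

\subsection{Countable systems of identities}
Let $K$ be the Cantor space. Let $\relstr{H}$ be the graph whose vertices are the pairs $(n,a)$, where $n\in\omega$ and $a\colon K\To\{1,2,3\}$ is continuous. Two vertices $(n,a)$ and $(n',a')$ are adjacent if $n=n'$ and $a(x)\neq a'(x)$ for all $x\in K$.

The graph $\relstr{H}$ is countable. Its automorphisms include the permutations of the first coordinate and, independently for each value of that coordinate, the maps induced by homeomorphisms of $K$. A continuous map $K\To\{1,2,3\}^k$ is determined up to a homeomorphism of $K$ by its image. So $\Aut(\relstr{H})$ has finitely many orbits of $k$-tuples for every $k$, and $\relstr{H}$ is $\omega$-categorical. The constant maps yield a triangle, and evaluation at a point of $K$ is a $3$-coloring. Hence $\relstr{H}$ pp-constructs $\KK$.

\begin{lemma}\label{lem:universal}
Let $\clone{D}$ be a countable clone which has infinitely many unary operations and a minion homomorphism to $\trivclone$. Then $\clone{D}$ acts on $\relstr{H}$.
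\end{lemma}

\begin{proof}
For unary $u\in\clone{D}$, let $\clone{D}_u=\{g\in\clone{D}:\hat g=u\}$, and let $\Omega_u$ be the set of minion homomorphisms $\clone{D}_u\To\trivclone$. It is a non-empty closed subset of a countable product of finite sets, so $\Omega_u\times K$ is homeomorphic to $K$. We may therefore take the vertices of $\relstr{H}$ to be the pairs $(u,a)$, where $u\in\clone{D}$ is unary and $a\colon\Omega_u\times K\To\{1,2,3\}$ is continuous.

Let $p\in\clone{D}$ be $m$-ary, let $u_1,\dots,u_m\in\clone{D}$ be unary, and let $u$ be the unary operation $p(u_1,\dots,u_m)$. For every $\chi\in\Omega_u$ there is a unique pair $(i,\chi')$ with $1\leq i\leq m$ and $\chi'\in\Omega_{u_i}$ such that
\begin{equation}\label{eq:piece}
\chi(p(g_1,\dots,g_m))=\chi'(g_i)\qquad\text{for all $g_1\in\clone{D}_{u_1},\dots,g_m\in\clone{D}_{u_m}$ of equal arity.}
\end{equation}
Indeed, substituting $g_l=u_l(x_l)$ forces $i=\chi\big(p(u_1(x_1),\dots,u_m(x_m))\big)$. For this $i$, the proof of Lemma~\ref{lem:one}, with equality in place of $\sim$, shows that the left-hand side of~\eqref{eq:piece} depends only on $g_i$. So~\eqref{eq:piece} defines $\chi'$, which preserves minors because $\chi$ does. Both $i$ and $\chi'$ depend continuously on $\chi$.

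Let $p$ act by sending $\big((u_1,a_1),\dots,(u_m,a_m)\big)$ to $(u,a)$, where $a(\chi,x)=a_i(\chi',x)$. Since $(i,\chi')$ does not depend on $a_1,\dots,a_m$, this is a polymorphism of $\relstr{H}$. If $p$ is the $l$-th projection, then $(i,\chi')=(l,\chi)$, so $p$ acts as that projection.

It remains to check composition. Let $q=p(p_1,\dots,p_m)$, where the $p_l$ are $n$-ary. Let $v_1,\dots,v_n$ be unary, and set $u_l=p_l(v_1,\dots,v_n)$. Suppose that $\chi$ gives the pair $(i,\chi')$ for $p$ and $u_1,\dots,u_m$, and that $\chi'$ gives the pair $(i',\chi'')$ for $p_i$ and $v_1,\dots,v_n$. Then
\[
\chi(q(g_1,\dots,g_n))=\chi'(p_i(g_1,\dots,g_n))=\chi''(g_{i'})
\]
for all $g_l\in\clone{D}_{v_l}$ of equal arity. By uniqueness, $\chi$ gives the pair $(i',\chi'')$ for $q$ and $v_1,\dots,v_n$. Hence the action respects composition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:countable}]
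Let $\relstr{S}$ be as in Theorem~\ref{thm:relevant}. It does not pp-construct $\KK$, by Theorem~\ref{thm:wonderland}. It is necessarily infinite, and so has infinitely many automorphisms. Countably many polymorphisms witnessing a system of identities, together with a countably infinite set of automorphisms, generate a subclone of $\Pol(\relstr{S})$ to which Lemma~\ref{lem:universal} applies. The images of these polymorphisms in $\Pol(\relstr{H})$ satisfy the same system.
\end{proof}

\subsection{Boolean algebras}

\begin{proof}[Proof of Theorem~\ref{thm:boolean}]
Let $\relstr{B}$ be the countable atomless Boolean algebra. A structure bi-embeddable with $\relstr{B}$ is homomorphically equivalent to the two-element Boolean algebra, and therefore pp-constructs $\KK$. This gives one direction.

For the other, let $\relstr{C}$ be a core which pp-constructs $\KK$ but does not pp-interpret it with parameters. Carry out the construction of Lemma~\ref{lem:transfer} for the action of $\Pol(\relstr{C})$ on $\relstr{C}$, with $r$ and $\zeta$ the identity maps. Homomorphisms from models to $\relstr{C}$ are injective, so the resulting congruence $\sim$ is agreement on tuples from a finite set $F\subseteq C$. The set $\Omega$ is non-empty.

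For binary $g\in\Pol(\relstr{C},F)$, set
\[
[g]=\{\chi\in\Omega:\chi(g)=1\}.
\]
Let $\relstr{D}$ be the relational substructure induced on these sets by the Boolean algebra of all subsets of $\Omega$. Let $X\subseteq C^{F^2}$ be the set of restrictions to $F^2$ of the binary members of $\Pol(\relstr{C},F)$. Then $g|_{F^2}\mapsto[g]$ is a well-defined surjection $X\To D$. We claim that it is a pp-interpretation of $\relstr{D}$ in $(\relstr{C},F)$.

For $R\subseteq\{1,2\}^n$, let
\[
X_R=\{(g_1|_{F^2},\dots,g_n|_{F^2})\in X^n\;:\;(\chi(g_1),\dots,\chi(g_n))\in R\text{ for all }\chi\in\Omega\}.
\]
The preimages of equality and of the relations of $\relstr{D}$ are of this form. Let $p\in\Pol(\relstr{C},F)$ be $m$-ary, and let $\delta\in\Aut(\relstr{U})$ extend $\hat p$. Clearly $p$ preserves $X$. Every member of $\Pol(\relstr{C},F)$ has a diagonal $\sim$-equivalent to $\iota$. So by Lemma~\ref{lem:one}, for every $\chi\in\Omega$ there is an $i$ such that
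\[
\chi(p(g_1,\dots,g_m))=\chi^\delta(g_i)\qquad\text{for all binary }g_1,\dots,g_m\in\Pol(\relstr{C},F).
\]
Hence $p$ preserves every $X_R$. By~\cite{BN06}, $X$ and all $X_R$ are pp-definable in $(\relstr{C},F)$, which proves the claim. In particular, $\relstr{D}$ is $\omega$-categorical.

By Theorem~\ref{thm:siggers}, the core $(\relstr{C},F)$ has a pseudo-Siggers polymorphism. Let $f$ be obtained from it as in Lemma~\ref{lem:doubling}. As $f$ preserves all $X_R$, the map $([g],[h])\mapsto[f(g,h)]$ is a well-defined homomorphism $\relstr{D}^2\To\relstr{D}$. By Lemma~\ref{lem:doubling} with $u=\iota$, if the restrictions of $f(g_1,h_1),\dots,f(g_n,h_n)$ form a tuple in $X_R$, then so do those of $g_1,\dots,g_n$ and those of $h_1,\dots,h_n$. The homomorphism is therefore an embedding.

The two projections show that $\relstr{D}$ contains the two-element Boolean algebra $\{\emptyset,\Omega\}$. By iteration, it contains arbitrarily large finite Boolean algebras, and hence a copy of every finite substructure of $\relstr{B}$. By compactness and $\omega$-categoricity, $\relstr{B}$ embeds into $\relstr{D}$. Conversely, $D$ generates a countable Boolean algebra, which embeds into $\relstr{B}$.

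For the last assertion of the theorem, note that inclusion is a definable partial order on $D$ which has infinite chains and the independence property. Its preimage under the interpretation shows that $\relstr{C}$ has both the strict order property and the independence property.
\end{proof}

\section{Discussion}\label{sect:disc}

Theorem~\ref{thm:main} allows one to prove hardness without verifying any form of continuity.

\begin{corollary}
Let $\relstr{A}$ be an $\omega$-categorical structure in a finite language. If $\Pol(\relstr{A})$ acts on a $3$-colorable graph which contains a triangle and has fewer than $\cont$ vertices, then $\CSP(\relstr{A})$ is NP-hard.
\end{corollary}

Our results concern the hardness condition (C) only. They provide no algorithm when (C) fails, and so leave the conjecture of Bodirsky and Pinsker open. We also do not assert that a given action is continuous; what we obtain from it is the existence of some uniformly continuous minion homomorphism to $\trivclone$.

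Three questions arise from the proofs. First, the target $\KK$ is used twice: Theorem~\ref{thm:siggers} provides a single identity in the absence of a finite obstruction, and Lemma~\ref{lem:one} relies on a projection having only one essential variable. The natural next case is that of linear equations over a finite field.

\begin{question}
For which finite structures in place of $\KK$ are items {\rm (i)} and {\rm (iii)} of Theorem~\ref{thm:main} equivalent?
\end{question}

Second, the graph $\relstr{H}$ of Theorem~\ref{thm:countable} is not a core. The pseudo-Siggers identity characterizes the failure of (C) for the cores covered by the last assertion of Theorem~\ref{thm:boolean}, though not for all cores.

\begin{question}
Is there a countable system of identities which is satisfied in the polymorphism clone of an $\omega$-categorical core if and only if that core does not pp-construct $\KK$?
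\end{question}

Third, the list of conditions at the end of~\cite{BP16} includes the existence of a minion homomorphism to $\trivclone$ which is continuous, but not necessarily uniformly so. For a core $\relstr{A}$, this condition follows from $\lambda(\relstr{A})\leq\aleph_0$ and implies $\lambda(\relstr{A})\leq\cont$, by Theorem~\ref{thm:spectrum}. We do not know whether it is equivalent to either of the two.

\end{document}
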